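# Radial kernels and their approximation by finitely many Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

A radial kernel is a mixture of Gaussian kernels, and Scovel, Hush, Steinwart, and Theiler bounded its approximation error function from above by the corresponding mixture of Gaussian approximation error functions. We prove lower bounds in terms of finite mixtures. For every normalized radial kernel and every probability measure $\nu$ on $\mathbb R^d$, we find a mixture of $m$ Gaussians whose RKHS unit ball is within $C/m$ of the original one in $L_2(\nu)$. The constant is absolute, and sampling gives only the order $m^{-1/2}$. For the least squares loss with regularization parameter $\lambda$, it follows that the best mixture of $m$ Gaussians loses at most a factor $1+C/(\lambda m^2)$ against any normalized radial kernel. Examples on the unit interval show that, up to the constants, the first bound is optimal for every $m$ and the second for every $m$ and $\lambda\le1$.

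## 1 Introduction

Let $k_t(x,x'):=e^{-t^2|x-x'|^2}$, $t\in\mathbb R^+:=[0,\infty)$, be the Gaussian kernels. By Schoenberg's theorem [11], the continuous functions of the distance that are kernels in every dimension and equal 1 on the diagonal are the mixtures $k_\mu:=\mathbb E_{t\sim\mu}k_t$, where $\mu$ is a probability measure. We call them radial kernels. Scovel, Hush, Steinwart, and Theiler [12] described the reproducing kernel Hilbert space (RKHS) $H_\mu$ of $k_\mu$. For convex risks and $\mu(\{0\})=0$ they also proved the Jensen inequality

$$A_\mu(\lambda)\le \mathbb E_{t\sim\mu}A_t(\lambda)\tag{1}$$

between approximation error functions. The right side of (1) is never smaller than the value for the best single Gaussian, so (1) does not say how much can be gained by mixing. Moreover, as noted in [12], the theory is elementary for finite mixtures. This raises the question of how much better a general radial kernel can be than all mixtures of $m$ Gaussians.

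Several answers are known. Sampling $m$ parameters from $\mu$, as in Maurey's argument [8], approximates an element of the unit ball of $H_\mu$ with error of order $m^{-1/2}$. For the least squares loss it loses a factor $1+1/(\lambda m)$, see Remark 3.2. Particle approximations of $\mu$ are used for learning the kernel in [6]. On $n$ data points, an optimal kernel from a compact range of parameters needs at most $n+1$ Gaussians [1], see also [7]. Likewise, $O(n/\varepsilon^2)$ Gaussians reproduce a Gram matrix up to a factor $1+\varepsilon$ [5]. Exponential sums converge much faster for particular kernels or on a bounded range of scales [2, 4, 14], but those rates are not uniform in the kernel and the data. We know of no earlier bound that is uniform in $\mu$, the distribution, and the dimension and improves the exponent given by sampling.

We show that the correct exponent is twice as large. Theorem 2.1 provides, for every $\mu$ and every probability measure $\nu$ on $\mathbb R^d$, a probability measure $\hat\mu$ with at most $m$ atoms such that the unit balls of the two RKHSs have Hausdorff distance

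$$d_\nu(\mathcal B_\mu,\mathcal B_{\hat\mu})\le \frac Cm\tag{2}$$

in $L_2(\nu)$. From this we deduce a converse to (1). Let $A^{(m)}(\lambda)$ be the infimum of the approximation error functions over all mixtures of $m$ Gaussians. Then, for the least squares loss,

$$A_\mu(\lambda)\ge\Big(1+\frac{C}{\lambda m^2}\Big)^{-1}A^{(m)}(\lambda).\tag{3}$$

Theorem 3.1 proves this for all smooth convex risks, together with a version for Lipschitz risks. In Section 4 we construct examples on $[0,1]$, depending on $m$ and $\lambda$, which show that (2) is optimal and that (3) is optimal for $\lambda\le1$. Thus the worst-case number of Gaussians needed to match every radial kernel up to a constant factor is of order $\lambda^{-1/2}$. For general families of bounded kernels it is of order $\lambda^{-1}$.

We now fix notation. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. In particular, they never depend on $d$. We write $B(x,r)$ for the closed Euclidean ball, $\mathcal M$ for the Borel probability measures on $\mathbb R^+$, and $\mathcal M_m$ for those supported on at most $m$ points. The closed unit ball of $H_\mu$ is $\mathcal B_\mu$, and the subscript $t$ stands for $\mu=\delta_t$. Given a Borel probability measure $\nu$ on $\mathbb R^d$, unmarked norms and inner products are those of $L_2(\nu)$. The integral operator of $k_\mu$ on this space is $T_\mu$, and

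$$N_\mu(g):=\langle g,T_\mu g\rangle^{1/2},\qquad\text{so that}\qquad N_\mu(g)^2=\mathbb E_{t\sim\mu}N_t(g)^2\le\|g\|^2 .$$

The representation that we discretize is the following, see [12, Thms. 2.2 and 4.1], where the required measurability is specified.

**Theorem 1.1** *For $\mu\in\mathcal M$, the space $H_\mu$ consists of the functions $f=\mathbb E_{t\sim\mu}f_t$, where $(f_t)$ is a measurable family with $f_t\in H_t$ and $\mathbb E_{t\sim\mu}\|f_t\|^2_{H_t}<\infty$. The minimum of this expectation over all such representations is $\|f\|^2_{H_\mu}$.*

## 2 RKHS of finite mixtures

Our main theorem approximates the whole unit ball at once. It also lets us preserve one integral exactly, which will be needed in Section 3.

**Theorem 2.1** *Let $d,m\ge1$, let $\nu$ be a Borel probability measure on $\mathbb R^d$, and let $\mu\in\mathcal M$. Then there is a $\hat\mu\in\mathcal M_m$ such that*

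$$d_\nu(\mathcal B_\mu,\mathcal B_{\hat\mu})=\sup_{\|g\|\le1}|N_\mu(g)-N_{\hat\mu}(g)|\le\frac Cm .$$

*Given a bounded continuous $\varphi:\mathbb R^+\to\mathbb R$, we can in addition require $\mathbb E_{\hat\mu}\varphi=\mathbb E_\mu\varphi$.*

The proof uses the geometry of $\nu$. At resolution $1/t$ the measure looks like a collection of clusters, and $T_t$ changes when mass separates from a cluster. In any dimension, a mass $q$ can separate in only $O(1/q)$ disjoint ranges of scales. So we can divide the parameter axis into $O(m)$ blocks, each of which either is a single octave or has both $\mu$-measure and separating mass at most $1/m$. This step follows the adaptive partitions of Birman and Solomyak [3]. Each of the two bounds contributes a factor $m^{-1/2}$, provided that the errors of different blocks do not accumulate. Showing that they do not is the main work. The remaining octaves are treated by a quadrature rule of higher order.

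Theorem 2.1 implies a multiplicative comparison of the regularized operators. For distinct points $x_1,\dots,x_n$, let $K_\mu:=(k_\mu(x_i,x_j))_{i,j}$ be the Gram matrix.

**Corollary 2.2** *The measure $\hat\mu$ of Theorem 2.1 satisfies, for all $\lambda>0$ and with $\eta:=C/(m\sqrt\lambda)$,*

$$(1+\eta)^{-2}(T_\mu+\lambda)\le T_{\hat\mu}+\lambda\le(1+\eta)^2(T_\mu+\lambda).$$

*In particular, for any $n$ distinct points there is a $\hat\mu$ with at most $C\sqrt n$ atoms such that $\frac12(K_\mu+I)\le K_{\hat\mu}+I\le2(K_\mu+I)$.*

## 3 The converse approximation error function inequality

As in [12], a risk is a continuous convex function $\mathcal R:L_2(\nu)\to\mathbb R$, which need not be the expectation of a loss. We assume that $\mathcal R^*:=\inf\mathcal R$ is finite, and for $\lambda>0$ we put

$$A_\mu(\lambda):=\min_{f\in H_\mu}\big(\lambda\|f\|_{H_\mu}^2+\mathcal R(f)\big)-\mathcal R^*,$$

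$$A^{(m)}(\lambda):=\inf_{\mu\in\mathcal M_m}A_\mu(\lambda),\qquad A^{(\infty)}(\lambda):=\inf_{\mu\in\mathcal M}A_\mu(\lambda).$$

For $\mu\ne\delta_0$ this agrees with the definition in [12], because $H_\mu$ is then dense in $L_2(\nu)$ by [12, Cor. 4.9]. We call $\mathcal R$ *$L$-smooth* if it is differentiable and

$$\mathcal R(g)\le\mathcal R(f)+\langle\nabla\mathcal R(f),g-f\rangle+L\|g-f\|^2,\qquad f,g\in L_2(\nu).\tag{4}$$

With $\nu$ the marginal distribution of the inputs, the least squares and logistic risks are 1-smooth, and the hinge and absolute risks are 1-Lipschitz.

**Theorem 3.1** *Let $\nu$, $\mu$, and $m$ be as in Theorem 2.1, and let $L,\lambda>0$.*

*i) If $\mathcal R$ is $L$-smooth, then*

$$A^{(m)}(\lambda)\le\Big(1+\frac{CL}{\lambda m^2}\Big)A_\mu(\lambda).$$

*ii) There is a $\hat\mu\in\mathcal M_m$, depending only on $\nu$, $\mu$, and $m$, such that every $L$-Lipschitz risk satisfies*

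$$A_{\hat\mu}(\lambda)\le A_\mu(\lambda)+\frac{CL}m\sqrt{\frac{A_\mu(\lambda)}{\lambda}} .$$

**Remark 3.2** Part i) does not hold for general mixtures of kernels bounded by 1, where the correct term is $L/(\lambda m)$. For the upper bound, represent the minimizer $f$ optimally as in Theorem 1.1, draw $t_1,\dots,t_m$ from $\mu$, and let $\hat\mu$ be their empirical measure. Then $\hat f:=\frac1m\sum_if_{t_i}$ has mean $f$, variance at most $\|f\|^2_{H_\mu}/m$, and $\mathbb E\|\hat f\|^2_{H_{\hat\mu}}\le\|f\|^2_{H_\mu}$. So (4) gives the factor $1+L/(\lambda m)$.

For the lower bound, take independent indicator functions $\phi_j$ of mean $1/2$, the kernels $\phi_j(x)\phi_j(x')$, and $\mathcal R(f):=\|f-\frac12\|^2$. If $f=\sum_{j\le m}a_j\phi_j$ and $s:=\sum_ja_j$, then its squared RKHS norm is at least $s^2$, and $4\mathcal R(f)\ge(s-1)^2+s^2/m$. Both are equalities for equal weights and coefficients. Hence the best value for $m$ components is $b/(1+4b)$, where $b:=\lambda+1/(4m)$. For $\lambda\le1$ this is at least $1+1/(24\lambda m)$ times its limit as $m\to\infty$.

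## 4 Lower bounds for radial kernels

We first show that the results of Section 2 cannot be improved, even for $d=1$. By part i) below, it does not help to choose the Gaussians for one given function. By part ii), they must be allowed to depend on $\nu$.

**Theorem 4.1** *Let $m\ge1$.*

*i) There are a probability measure $\nu$ on $[0,1]$, a $\mu\in\mathcal M$, and an $f\in\mathcal B_\mu$ such that $\|f-\hat f\|_{L_1(\nu)}\ge c/m$ for all $\hat\mu\in\mathcal M_m$ and $\hat f\in\mathcal B_{\hat\mu}$.*

*ii) There is a $\mu\in\mathcal M$ such that for every $\hat\mu\in\mathcal M_m$ some probability measure $\nu$ on $[0,1]$ satisfies $d_\nu(\mathcal B_\mu,\mathcal B_{\hat\mu})\ge c/\sqrt m$.*

*iii) For every $n$ there are $n$ distinct points in $[0,1]$ and a $\mu\in\mathcal M$ such that $K_\mu+I\le\gamma(K_{\hat\mu}+I)$ with $\hat\mu\in\mathcal M_m$ implies $\gamma\ge cn/m^2$.*

Next we turn to the approximation error function. The parameter $\kappa$ in the following theorem sets its size.

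**Theorem 4.2** *Let $m\ge1$ and $0<\lambda\le1$, and let $\kappa$ be an integer with $1\le\kappa\le\min\{m,\lambda^{-1/2}\}$. For each of the following losses there are a distribution $P$ on $[0,1]\times[-1,1]$ and a $\mu\in\mathcal M$ with the stated properties.*

*i) For the least squares loss, $A_\mu(\lambda)\le C\lambda\kappa^2$ and $A^{(m)}(\lambda)\ge A_\mu(\lambda)+c\kappa^2/m^2$.*

*ii) For the absolute loss, $A_\mu(\lambda)\le C\lambda\kappa^2$ and $A^{(m)}(\lambda)\ge A_\mu(\lambda)+c\kappa/m$.*

*iii) For the hinge loss with labels $\pm1$, $A_\mu(\lambda)\le26\lambda m^2$ and $A^{(m)}(\lambda)\ge1/5$.*

Together, Theorems 3.1 and 4.2 determine the largest possible gain from using more than $m$ Gaussians. Below, $\asymp$ denotes two-sided bounds with absolute constants.

**Corollary 4.3** *Let $d,m\ge1$ and $0<\lambda\le1$, and let $P$ range over the distributions on $\mathbb R^d\times[-1,1]$ with $A^{(\infty)}(\lambda)>0$. For the least squares loss,*

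$$\sup_P\frac{A^{(m)}(\lambda)}{A^{(\infty)}(\lambda)}-1\asymp\frac1{\lambda m^2},\qquad \sup_P\big(A^{(m)}(\lambda)-A^{(\infty)}(\lambda)\big)\asymp\min\Big\{1,\frac1{\lambda m^2}\Big\}.$$

*For the absolute loss,*

$$\sup_P\big(A^{(m)}(\lambda)-A^{(\infty)}(\lambda)\big)\asymp\min\Big\{1,\frac1{m\sqrt\lambda}\Big\}.$$

**Remark 4.4** For the hinge loss, Theorem 4.2 shows that Theorem 3.1 ii) is optimal when $\lambda m^2\le1/260$. In particular, as $\lambda\to0$, the worst-case number of Gaussians needed to come within $1/20$ of $A^{(\infty)}(\lambda)$ is of order $\lambda^{-1/2}$. We do not determine the order of the hinge loss gap for larger $m$. Note also that our examples use a range of scales that grows with $m$. They concern the worst case, and a fixed kernel may be approximated much faster.

## 5 Proofs

The proof of Theorem 2.1 uses three lemmas, in which $\nu$ is fixed. A *block* is an interval $J=[2^a,2^b)$ with integers $a<b$. The distances belonging to it lie between $\alpha_J:=2^{-b}$ and $\beta_J:=2^{-a}$. We measure the mass that separates between two distances $\alpha\le\beta$ by

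$$\sigma(\alpha,\beta):=\sup_{x}\ \inf\big\{\nu(B(x,8\beta)\setminus U):U\text{ closed},\ \operatorname{diam}U\le\alpha/8\big\}.$$

To take neighboring scales into account, we put

$$\sigma^*(J):=\sup_{h=0,1,\dots}2^{-h/4}\sigma(2^{-h}\alpha_J,2^h\beta_J).$$

**Lemma 5.1** *For $q>0$, a family of disjoint blocks contains at most $C/q$ blocks with $\sigma^*(J)>q$.*

**Proof:** Fix $h$ and put $q_h:=2^{h/4}q$. Consider finitely many of the blocks with $\sigma(2^{-h}\alpha_J,2^h\beta_J)>q_h$, ordered by increasing $\beta_J$. Starting with the first, keep every $(2h+9)$th block. The pairs $(\alpha_i,\beta_i):=(2^{-h}\alpha_J,2^h\beta_J)$ of the kept blocks satisfy $\alpha_{i+1}\ge256\beta_i$. Choose balls $B_i$ of radius $8\beta_i$ such that $\nu(B_i\setminus U)>q_h$ for all closed $U$ of diameter at most $\alpha_i/8$.

Each connected component of $B_1\cup\dots\cup B_{i-1}$ has diameter at most $\sum_{j<i}16\beta_j\le\alpha_i/8$. If $B_i$ meets at most one component, adding it increases the measure of the union by more than $q_h$ and the number of components by at most one. This happens at most $1/q_h$ times. Every other step decreases the number of components, so there are at most $1/q_h$ of those as well. Hence we started with at most $2(2h+9)/q_h$ blocks. Summing over $h$ gives the assertion. ■

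Let $0<\alpha\le\beta$ and $q>0$. We call $(\alpha,\beta,q)$ *admissible* if, for all $x\in\mathbb R^d$ and $R\ge1$, there is a closed set $U(x,R)$ with

$$\operatorname{diam}U(x,R)\le\frac{\alpha}{8R},\qquad\nu\big(B(x,8R\beta)\setminus U(x,R)\big)\le R^{1/4}q.\tag{5}$$

Put $F_x(r):=\nu(B(x,r))$ and $G_x:=F_x/(q+F_x)$. For a fixed $g\in L_2(\nu)$ define

$$\theta(x):=\sum_{h\ge0}2^{-h/2}\big(G_x(2^h\beta)-G_x(2^{-h}\alpha)\big),\qquad S^2:=q\int\theta g^2\,d\nu .$$

The weight $\theta$ consists of increments of a bounded increasing function, which will allow us to sum it over blocks. We will bound it from below as follows. Suppose that $R,M\ge1$ and $\alpha/R\le r\le r'\le R\beta$, and that $F_x(r)\le Mq$ and $F_x(r')-F_x(r)\ge w$ for some $w\in[0,Mq]$. Since $s/(q+s)$ has derivative $q/(q+s)^2$, the term $h=\lceil\log_2R\rceil$ gives

$$\theta(x)\ge\frac{c\,w}{M^2\sqrt R\,q}.\tag{6}$$

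For a bounded continuous function $e$ on $\mathbb R^+$ we write

$$\mathcal E(e):=\iint e(|x-y|)\,g(x)g(y)\,d\nu(x)\,d\nu(y).$$

**Lemma 5.2** *Let $(\alpha,\beta,q)$ be admissible. Suppose that $|e|\le1$, that $e$ is $\alpha^{-1}$-Lipschitz, and that $e$ vanishes outside $(\alpha,\beta)$. Then*

$$|\mathcal E(e)|\le C\big(S\,N_t(g)+S^2\big),\qquad t\in[1/\beta,1/\alpha].\tag{7}$$

**Proof:** *Step 1: the clusters.* Put $a:=\alpha/8$. Call a closed set heavy if it has diameter at most $a$ and measure greater than $2q$. Choose a maximal, possibly empty, family $U_1,\dots,U_n$ of heavy sets with mutual distances greater than $5\beta$. Define the clusters

$$X_i:=\{x:\operatorname{dist}(x,U_i)\le2a\},\qquad i=1,\dots,n,$$

and let $X_0$ be the complement of their union. The clusters are compact, have diameter at most $5a<\alpha$, and have mutual distances greater than $4\beta$.

Every heavy set $W$ lies in a cluster. Indeed, by maximality $W$ and some $U_i$ lie in a common ball $B(x,8\beta)$. By (5) both meet $U(x,1)$, so $W\subset X_i$. Consequently, for $R\ge1$,

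$$F_x(a/2)\le2q\quad(x\in X_0),\qquad \nu(X_0\cap B(x,8R\beta))\le3R^{1/4}q\quad(x\in\mathbb R^d).\tag{8}$$

For the second bound, note that $U(x,R)$ either lies in a cluster or has measure at most $2q$. Furthermore, a cluster that meets $B(x,R\beta)$ lies in $B(x,8R\beta)$, and $U(x,R)$ meets at most one cluster. Therefore

$$B(x,R\beta)\text{ meets at most }1+R^{1/4}/2\text{ clusters.}\tag{9}$$

*Step 2: centers.* For $i\ge1$ and $x\in X_i$, let

$$D(x):=\inf\{r\ge0:\nu(X_i\cap B(x,r))>\nu(X_i)/2\}\le5a .$$

This function is 1-Lipschitz on $X_i$, so it has a minimizer $z_i\in X_i$. Two balls that each carry more than half of $X_i$ intersect, so $|x-z_i|\le D(x)+D(z_i)\le2D(x)$.

For $R\ge1$ let $E_R:=\{x\in X_i:D(x)>2a/R\}$. We claim that all the balls $B(x,a/R)$, $x\in E_R$, lie in one set of measure at most $3R^{1/4}q$.

Suppose first that $\nu(X_i)>2R^{1/4}q$. Then $U(z_i,R)$ carries more than half of $X_i$. None of the balls can meet it, since that would give $D(x)\le2a/R$, and the claim follows from (5). Suppose next that $\nu(X_i)\le2R^{1/4}q$. The set $U(z_i,1)$ meets $U_i$ and hence lies in $X_i$. Thus $\nu(B(z_i,8\beta))\le\nu(X_i)+q\le3R^{1/4}q$, and the claim follows again.

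The claim gives $\nu(E_R)\le3R^{1/4}q$, and integrating this tail bound yields $\int_{X_i}(D/\alpha)\,d\nu\le Cq$. For $x\in E_R$ it also gives $F_x(a/R)\le3R^{1/4}q$, while

$$F_x(\alpha)-F_x(a/R)\ge\nu(X_i)/2>q .$$

By (6), $\theta(x)\ge c/R$. Choosing $R=5a/D(x)$ when $D(x)>0$, we find $\theta\ge cD/\alpha$ on $X_i$. By the Cauchy–Schwarz inequality, the numbers

$$v_i:=\alpha^{-1}\int_{X_i}|y-z_i|\,|g(y)|\,d\nu(y)$$

satisfy $v_i^2\le Cq\int_{X_i}\theta g^2d\nu$. Hence $\sum_iv_i^2\le CS^2$.

*Step 3: the mass outside the clusters.* Put

$$\gamma_i(x):=\exp(-|x-z_i|^2/\beta^2),\qquad w_i:=\int_{X_0}\gamma_i|g|\,d\nu .$$

From (8) and (9) we obtain

$$\int_{X_0}\gamma_i\,d\nu\le Cq,\qquad\sum_i\gamma_i(x)^{1/8}\le C\quad(x\in\mathbb R^d).\tag{10}$$

Suppose $n\ge1$, let $x\in X_0$, and put $R_x:=\max\{1,\min_i|x-z_i|/\beta\}$. Some $U_i$ lies in $B(x,2R_x\beta)\setminus B(x,a/2)$. So (6) and (8) give $\theta(x)\ge cR_x^{-1/2}$, and by (10)

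$$\sum_i\gamma_i(x)\le C\exp(-R_x^2/2)\le C\theta(x).$$

Since $w_i^2\le Cq\int_{X_0}\gamma_ig^2d\nu$, we conclude that $\sum_iw_i^2\le CS^2$.

*Step 4: the integrals over the clusters.* Let $b_i:=\int_{X_i}g\,d\nu$ and $\Gamma:=(k_t(z_i,z_j))_{i,j}$. By (9) and $t\ge1/\beta$, the off-diagonal entries in a row of $\Gamma$ sum to at most $\int_4^\infty R^{5/4}\exp(-R^2)\,dR<1/2$. Thus $\frac12I\le\Gamma\le\frac32I$. The function $f:=\int k_t(\cdot,y)g(y)\,d\nu(y)$ has $H_t$-norm $N_t(g)$, and so $\sum_jf(z_j)^2\le\frac32N_t(g)^2$.

The derivative of $r\mapsto\exp(-t^2r^2)$ is bounded in modulus by $2\alpha^{-1}\exp(-r^2/(2\beta^2))$. For $y\in X_i$ we have $|y-z_j|\ge|z_i-z_j|/2$, and hence

$$|k_t(z_j,y)-k_t(z_j,z_i)|\le2\alpha^{-1}|y-z_i|\,\gamma_i(z_j)^{1/8}.$$

Splitting the integral that defines $f(z_j)$ gives

$$|f(z_j)-(\Gamma b)_j|\le w_j+2\sum_i\gamma_i(z_j)^{1/8}v_i .$$

The symmetric matrix $(\gamma_i(z_j)^{1/8})$ has norm at most $C$ by (10). Therefore

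$$\Big(\sum_ib_i^2\Big)^{1/2}\le C(N_t(g)+S).$$

*Step 5: conclusion.* Pairs with both points in clusters do not contribute to $\mathcal E(e)$, since their distance is less than $\alpha$ or greater than $\beta$.

For $x\in X_0$, the integral $\int_{X_i}e(|x-y|)g(y)\,d\nu(y)$ has modulus at most $|b_i|+v_i$, and it vanishes unless $|x-z_i|\le2\beta$. So the pairs with exactly one point in $X_0$ contribute at most

$$C\sum_iw_i(|b_i|+v_i)\le C(SN_t(g)+S^2).$$

Finally, the pairs in $X_0\times X_0$ contribute at most $\int_{X_0}wg^2d\nu$, where

$$w(x):=\nu\{y\in X_0:\alpha<|x-y|\le\beta\}\le3q .$$

By (8), we can apply (6) with $r=a/2$ and $r'=\beta$ to obtain $w(x)\le Cq\theta(x)$. This contribution is therefore at most $CS^2$. ■

The differences of Gaussian mixtures that we need do not have compact support, so we extend the lemma. Let $\omega(r):=\min\{r/\alpha,1,\beta/r\}$.

**Lemma 5.3** *Let $(\alpha,\beta,q)$ be admissible. Suppose that $e(0)=0$, that $e$ is continuously differentiable on $(0,\infty)$, and that $|e(r)|+r|e'(r)|\le\omega(r)^2$ there. Then (7) holds.*

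**Proof:** Put $\chi_h:=\min\{1,(2^h\omega-1)_+\}$ and $e_h:=(\chi_h-\chi_{h-1})e$. Since $\chi_0=0$, we have $e=\sum_{h\ge1}e_h$. The function $e_h$ vanishes unless $2^{-h}<\omega<2^{2-h}$. Hence it vanishes outside $(2^{-h}\alpha,2^h\beta)$, it is bounded by $C4^{-h}$, and $r|e_h'(r)|\le C4^{-h}$ almost everywhere.

The triple $(2^{-h}\alpha,2^h\beta,2^{h/4}q)$ is admissible. Its weight is at most $2^{3h/4}\theta$, since shifting the summation index costs a factor $2^{h/2}$ and changing $q$ multiplies the increments of $G_x$ by at most $2^{h/4}$. So its value of $S^2$ is at most $2^hS^2$, and Lemma 5.2 gives

$$|\mathcal E(e_h)|\le C4^{-h}\big(2^{h/2}SN_t(g)+2^hS^2\big).$$

Summing over $h$ proves the assertion. ■

**Proof of Theorem 2.1:** The equality in the statement is Lemma 6.2. For $0<p\le1$ we construct a measure $\hat\mu$ with at most $C_0/p$ atoms and error at most $Cp$, where $C_0$ is absolute. This suffices when $m\ge C_0$. When $m<C_0$, the intermediate value theorem provides a $t$ with $\varphi(t)=\mathbb E_\mu\varphi$, and $\hat\mu:=\delta_t$ has error at most 1.

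*The partition.* Choose integers $a_0<b_0$ such that $E:=(0,2^{a_0})\cup[2^{b_0},\infty)$ has $\mu(E)\le p^2$. Put $W(J):=\max\{\sigma^*(J),\mu(J)\}$. By Lemma 5.1, at most $C/q$ disjoint blocks have $W(J)>q$.

We partition $[2^{a_0},2^{b_0})$ from left to right. Having reached $2^a$, we take the block $[2^a,2^b)$ with the largest $b\le b_0$ for which $W\le p$. If there is no such $b$, we take $b=a+1$. For every block except the last, the extension $[2^a,2^{b+1})$ has $W>p$. The extensions of every second block are disjoint, so there are at most $C/p$ blocks.

The *level* of a block is the least integer $l\ge0$ with $W(J)\le2^lp$. There are at most $C2^{-l}/p$ blocks of level $l$, and those of positive level are single octaves. We cut each block of level $l$ into $\lceil2^{l/2}\rceil$ pieces of equal length in the variable $\log t$. This produces at most $C/p$ pieces in total.

*The measure.* By Theorem 6.1, we can replace $\mu$ on each piece by a measure on at most six points of that piece, keeping the integrals of $\varphi$ and of $(\log t)^j$, $0\le j\le4$. On $E$ we do the same with the functions $1$ and $\varphi$, and we keep the atom at 0. The result is a probability measure $\hat\mu$ with at most $C_0/p$ atoms and $\mathbb E_{\hat\mu}\varphi=\mathbb E_\mu\varphi$.

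*The error on one block.* Fix $g$ with $\|g\|\le1$ and a block $J$ of level $l$. The triple $(\alpha_J,\beta_J,2^{l+1}p)$ is admissible, as one sees by taking $h=\lceil\log_2R\rceil$ in the definition of $\sigma^*$. Denote the associated quantities by $\omega_J$, $\theta_J$, and $S_J$. Put $\zeta(v):=\exp(-\exp(2v))$ and

$$e_J(r):=\int_J\zeta(\log t+\log r)\,d(\mu-\hat\mu)(t),\qquad e_J(0):=0 .$$

For $1\le j\le6$ we have $|\zeta^{(j)}(v)|\le C\exp(-2|v|)$, and hence $|\zeta^{(j)}(\log t+\log r)|\le C\omega_J(r)^2$ for $t\in J$. We claim that

$$|e_J(r)|+r|e_J'(r)|\le C\mu(J)\,\varepsilon_J\,\omega_J(r)^2,\qquad\varepsilon_J:=2^{-5l/2}.$$

For $l\ge1$, expand $\zeta$ and $\zeta'$ to degree four in $\log t$ on each piece. The polynomials integrate to zero and the pieces have length at most $2^{-l/2}$, which proves the claim. For $l=0$, the bound on $re_J'$ follows from the bound on $\zeta'$. The bound on $e_J$ holds because $\mu(J)=\hat\mu(J)$ and the oscillation of $\exp(-t^2r^2)$ over $t\in J$ is at most $\omega_J(r)^2$.

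With $N_J:=\inf_{t\in J}N_t(g)$, Lemma 5.3 now gives

$$|\mathcal E(e_J)|\le C\mu(J)\,\varepsilon_J\,(S_JN_J+S_J^2).$$

*Summation.* All blocks of one level have the same functions $G_x$, which increase and take values in $[0,1]$. A given number lies in at most $2h+1$ of the intervals $(2^{-h}\alpha_J,2^h\beta_J]$. So the sum of $\theta_J(x)$ over the blocks of one level is at most $\sum_h(2h+1)2^{-h/2}\le C$. Consequently,

$$\sum_J\mu(J)\,\varepsilon_JS_J^2\le C\sum_{l\ge0}2^lp\cdot2^{-5l/2}\cdot2^{l+1}p\le Cp^2 .$$

Let $N:=\min\{N_\mu(g),N_{\hat\mu}(g)\}$. Since $\mu(J)=\hat\mu(J)$, we have $\sum_J\mu(J)N_J^2\le N^2$. The Cauchy–Schwarz inequality yields

$$|N_\mu(g)^2-N_{\hat\mu}(g)^2|\le\mu(E)+\sum_J|\mathcal E(e_J)|\le C(pN+p^2).$$

Hence $\max\{N_\mu(g),N_{\hat\mu}(g)\}\le N+Cp$. ■

**Proof of Corollary 2.2:** By Theorem 2.1 and the triangle inequality in $\mathbb R^2$, the numbers $(N_\mu(g)^2+\lambda\|g\|^2)^{1/2}$ and $(N_{\hat\mu}(g)^2+\lambda\|g\|^2)^{1/2}$ differ by at most $C\|g\|/m$. This is at most $\eta$ times either of them, which proves the first assertion. For the second, let $\nu$ be the empirical measure of the points and let $\lambda=1/n$. ■

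**Proof of Theorem 3.1:** Let $f\in H_\mu$ attain $A_\mu(\lambda)$, so that $\|f\|_{H_\mu}^2\le A_\mu(\lambda)/\lambda$. Theorem 2.1 provides an $\hat f\in H_{\hat\mu}$ with $\|\hat f\|_{H_{\hat\mu}}\le\|f\|_{H_\mu}$ and $\|\hat f-f\|\le C\|f\|_{H_\mu}/m$. This proves ii).

For i), complete the square to write the right side of (4) as $L\|g-h\|^2+\mathcal R^*+b$. Taking $g=h$ shows that $b\ge0$. Put $M:=T_\mu+\lambda/L$, and recall that

$$\min_{g\in H_\mu}\big(\lambda\|g\|^2_{H_\mu}+L\|g-h\|^2\big)=\lambda\langle h,M^{-1}h\rangle .$$

Apply Theorem 2.1 with the bounded continuous function $\varphi(t):=N_t(M^{-1}h)^2$, and put $\hat M:=T_{\hat\mu}+\lambda/L$. Since (4) is an equality at $g=f$, we have

$$A_\mu(\lambda)\ge\lambda\langle h,M^{-1}h\rangle+b,\qquad A_{\hat\mu}(\lambda)\le\lambda\langle h,\hat M^{-1}h\rangle+b .$$

We compare the two inner products as in the proof of Kantorovich's inequality. Let $V:=M^{-1/2}\hat MM^{-1/2}$ and $u:=M^{-1/2}h$. Our choice of $\varphi$ gives $\langle u,Vu\rangle=\|u\|^2$. By Corollary 2.2, the spectrum of $V$ lies in $[(1+\eta)^{-2},(1+\eta)^2]$, where $\eta^2=CL/(\lambda m^2)$. Hence $V+V^{-1}\le2+4\eta^2$, and

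$$\langle h,\hat M^{-1}h\rangle=\langle u,V^{-1}u\rangle\le(1+4\eta^2)\|u\|^2=(1+4\eta^2)\langle h,M^{-1}h\rangle .$$

Since $b\ge0$, this proves i). ■

The lower bounds use the fact that, on a logarithmic scale, a Gaussian kernel is close to a kernel of rank one. For $\Lambda>0$ let $\nu_\Lambda$ be the law of $e^{-\Lambda u}$, where $u$ is uniform on $[0,1]$. We identify $L_2(\nu_\Lambda)$ with $L_2[0,1]$ through the variable $u$. Let $\tau(t)$ be $\Lambda^{-1}\log t$ clipped to $[0,1]$, with $\tau(0):=0$, and let $\tau_*\mu$ be the image of $\mu$ under $\tau$. Every probability measure $\rho$ on $[0,1]$ is such an image.

Let $\tilde H_\rho$ be the RKHS of the kernel $\int\mathbf 1_{u>s}\mathbf 1_{v>s}\,d\rho(s)$, and let $\tilde{\mathcal B}_\rho$ be its unit ball. It consists of the functions

$$f(u)=\int_{[0,u)}\xi\,d\rho,\qquad\xi\in L_2(\rho),$$

and $\|f\|_{\tilde H_\rho}$ is the least possible value of $\|\xi\|_{L_2(\rho)}$. If $\rho$ is supported on at most $m$ points, these are step functions with at most $m$ jumps.

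**Lemma 5.4** *As $\Lambda\to\infty$, the Hausdorff distance between $\mathcal B_\mu$ and $\tilde{\mathcal B}_{\tau_*\mu}$ in $L_2[0,1]$ tends to zero uniformly in $\mu\in\mathcal M$.*

**Proof:** Fix $\delta>0$ and $t\ge0$, and suppose that $u$, $v$, and $\tau(t)$ have mutual distances greater than $\delta$. This excludes a set of pairs $(u,v)$ of area at most $6\delta$. If $u,v>\tau(t)$, then $t|e^{-\Lambda u}-e^{-\Lambda v}|\le e^{-\Lambda\delta}$. Otherwise this quantity is at least $e^{\Lambda\delta}-1$. Hence

$$k_t(e^{-\Lambda u},e^{-\Lambda v})-\mathbf 1_{u>\tau(t)}\mathbf 1_{v>\tau(t)}\to0$$

in $L_2([0,1]^2)$, uniformly in $t$. Integrating over $\mu$ shows that the difference of the two integral operators tends to zero in norm, uniformly in $\mu$. Now apply Lemma 6.2. ■

**Proof of Theorem 4.1:** A linear function of slope $A$ on an interval of length $s$ has $L_1$-distance $|A|s^2/4$ from the constants. So the function $u\mapsto u$ has $L_1$-distance at least $1/(4(m+1))$ from every step function with at most $m$ jumps. It belongs to $\tilde{\mathcal B}_\rho$ when $\rho$ is Lebesgue measure. Thus i) follows from Lemma 5.4.

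For ii), let $\log t$ be uniform on $[0,(m+1)\Lambda]$ under $\mu$. Given $\hat\mu\in\mathcal M_m$, choose $j\in\{0,\dots,m\}$ such that $\hat\mu$ has no atom in $(e^{j\Lambda},e^{(j+1)\Lambda})$, and let $\nu$ be the law of $e^{-\Lambda(j+u)}$. After multiplying $x$ by $e^{j\Lambda}$ and $t$ by $e^{-j\Lambda}$, we are in the setting of Lemma 5.4. Now $\tau_*\hat\mu$ is supported on $\{0,1\}$, so its space contains only almost everywhere constant functions. The unit ball for $\tau_*\mu$ contains $u/\sqrt{m+1}$, whose distance from the constants is $(12(m+1))^{-1/2}$. Taking $\Lambda$ large proves ii).

For iii), let $s:=\lfloor n/(2m+2)\rfloor$. The diagonal entries show that $\gamma\ge1$, which settles the case $s=0$. Otherwise $s\ge n/(8m)$. Put $x_i:=\delta^i$ and $t_j:=\delta^{-j-1/2}$, and let $\mu$ be uniform on $t_0,\dots,t_{n-1}$. As $\delta\to0$, the entry $k_{t_j}(x_i,x_{i'})$ tends to 1 if $i=i'$ or $i,i'>j$, and to 0 otherwise.

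Given $\hat\mu\in\mathcal M_m$, there is a $j\in\{0,2s,\dots,2ms\}$ such that $\hat\mu$ has no atom in $(t_j,t_{j+2s})$. Let $g\in\mathbb R^n$ equal 1 at the indices $j+1,\dots,j+s$, equal $-1$ at the next $s$ indices, and vanish elsewhere. On the support of $g$, the matrix $K_t$ tends to the all-ones matrix uniformly for $t\le t_j$, and to the identity uniformly for $t\ge t_{j+2s}$. Hence, uniformly in $\hat\mu$,

$$g^\top K_{\hat\mu}g\le2s+o(1),\qquad g^\top K_\mu g\ge\frac1n\sum_{r=0}^{n-1}\Big(\sum_{i>r}g_i\Big)^2-o(1)\ge\frac{2s^3}{3n}-o(1).$$

Since $g^\top g=2s$, a small enough $\delta$ gives $\gamma\ge s^2/(6n)\ge n/(384m^2)$. ■

**Proof of Theorem 4.2:** We specify the law of the label as a function of $u$ and take $\nu_\Lambda$ as the marginal distribution. The risk on $L_2[0,1]$ is then independent of $\Lambda$ and Lipschitz on bounded sets. All regularized minimizers have RKHS norm, and hence $L_2$-norm, at most $(\mathcal R(0)/\lambda)^{1/2}$. By Lemma 5.4, the difference between the approximation error functions of $H_\mu$ and $\tilde H_{\tau_*\mu}$ at $\lambda$ therefore tends to zero, uniformly in $\mu$. So it suffices to prove the bounds for the spaces $\tilde H_\rho$, with room in the constants.

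Let $f_0$ be the continuous function of period $1/\kappa$ that equals 0 for $\kappa u\in[-\frac18,\frac18]$, equals 1 for $\kappa u\in[\frac38,\frac58]$, and is linear in between. On $[0,1]$ it has $2\kappa$ ramps, of slope $\pm4\kappa$ and total length $1/2$. If $\rho_0$ is the uniform distribution on the ramps, then $\|f_0\|_{\tilde H_{\rho_0}}\le2\kappa$. A step function $f$ with at most $m$ jumps cuts the ramps into at most $2\kappa+m\le3m$ intervals, of lengths $s_i$ say. Thus

$$\|f-f_0\|\ge\|f-f_0\|_{L_1}\ge\kappa\sum_is_i^2\ge\frac\kappa{12m}.\tag{11}$$

Let $\psi$ be the continuous periodic function that equals 1 on the rising ramps, equals $-1$ on the falling ramps, and is linear in between. Then $|\psi|\le1$, $|\psi'|\le8\kappa$, and $\psi(1)=0$. Put $\ell(f):=-\langle\psi',f\rangle$. For $f(u)=\int_{[0,u)}\xi\,d\rho$, Fubini's theorem gives $\ell(f)=\int\psi\xi\,d\rho$. Hence $|\ell(f)|\le\|f\|_{\tilde H_\rho}$ for every $\rho$, and $\ell(f_0)=2\kappa$. With $h:=-2\lambda\kappa\psi'$ we have $|h|\le16$ and

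$$\lambda\|f\|^2_{\tilde H_\rho}\ge\lambda\ell(f)^2\ge4\lambda\kappa^2+2\langle h,f-f_0\rangle.\tag{12}$$

For i), take the label $y=f_0(u)+h(u)$, and put $A_0:=4\lambda\kappa^2+\|h\|^2\le260\lambda\kappa^2$. The regularized risk of $f_0$ in $\tilde H_{\rho_0}$ is at most $A_0$. On the other hand, (12) shows for all $\rho$ and $f\in\tilde H_\rho$ that

$$\lambda\|f\|^2_{\tilde H_\rho}+\|f-f_0-h\|^2\ge A_0+\|f-f_0\|^2 .$$

If $\rho$ is supported on at most $m$ points, the right side is at least $A_0+\kappa^2/(144m^2)$ by (11). Dividing the labels by 17 puts them in $[-1,1]$ and divides all approximation error functions by $17^2$.

For ii), take $y=sf_0(u)$ with $s:=1/64$. The regularized risk of $sf_0$ in $\tilde H_{\rho_0}$ is at most $4\lambda s^2\kappa^2$. Applying (12) to $f/s$ and using $2s|h|\le1/2$, we obtain

$$\lambda\|f\|^2_{\tilde H_\rho}+\|f-sf_0\|_{L_1}\ge4\lambda s^2\kappa^2+\tfrac12\|f-sf_0\|_{L_1}.$$

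The assertion follows from (11).

For iii), define $f_0$ and $\rho_0$ with $\kappa=m$. Let the label be $2f_0(u)-1$ off the ramps and a fair coin on them. Then $2f_0-1$ minimizes the hinge risk. For $\rho:=(\delta_0+4m\rho_0)/(4m+1)$ it coincides almost everywhere with a function of norm at most $4m+1$, so the approximation error is at most $25\lambda m^2$.

A step function with at most $m$ jumps is constant on at least $m$ of the $2m$ intervals $(\frac j{2m},\frac{j+1}{2m})$. Each of them contains a set of length $1/(8m)$ with label 1 and another with label $-1$. Since $(1-z)_++(1+z)_+\ge2$ for all $z$, the excess risk is at least $1/4$. ■

**Proof of Corollary 4.3:** The upper bounds follow from Theorem 3.1 and $A_\mu(\lambda)\le\mathcal R(0)\le1$. For the lower bounds, embed $[0,1]$ in $\mathbb R^d$, apply Theorem 4.2 with $\kappa:=\min\{m,\lfloor\lambda^{-1/2}\rfloor\}$, and use $A^{(\infty)}(\lambda)\le A_\mu(\lambda)$. In these examples $A^{(m)}(\lambda)>0$, so Theorem 3.1 shows that $A^{(\infty)}(\lambda)>0$. ■

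## 6 Appendix

The following theorem is due to Richter [9], see also [10, Thm. 1.24].

**Theorem 6.1** *Let $\mu$ be a finite measure on a Borel set $E\subset\mathbb R$, and let $\varphi_1,\dots,\varphi_n$ be real $\mu$-integrable functions. Then there is a nonnegative measure supported on at most $n$ points of $E$ that gives each $\varphi_j$ the same integral as $\mu$.*

We also used the standard description of the Hausdorff distance by support functions.

**Lemma 6.2** *Let $k_1,k_2$ be bounded measurable kernels with separable RKHSs on a probability space $(X,\nu)$, and let $T_1,T_2$ be their integral operators. The Hausdorff distance in $L_2(\nu)$ between the two RKHS unit balls equals*

$$\sup_{\|g\|\le1}\big|\langle g,T_1g\rangle^{1/2}-\langle g,T_2g\rangle^{1/2}\big|,$$

*and this is at most $\|T_1-T_2\|^{1/2}$.*

**Proof:** Let $I_j:H_{k_j}\to L_2(\nu)$ be the inclusion. Then $T_j=I_jI_j^*$ by [13, Thms. 4.26 and 4.27]. The image of the unit ball is convex and weakly compact, and its support function is $\|I_j^*g\|_{H_{k_j}}=\langle g,T_jg\rangle^{1/2}$. By the separation theorem, one such set lies in the closed $\varepsilon$-neighborhood of another exactly when its support function exceeds that of the other by at most $\varepsilon\|g\|$ for all $g$. The last bound follows from $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. ■
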